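\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,natbib}

\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ulw}{\underline{w}}
\newcommand{\ulW}{\underline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Averaging unbiased estimators in non-reversible pseudo-marginal samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging $m$ exchangeable density estimators cannot reduce the asymptotic variance of a reversible pseudo-marginal sampler by much more than a factor of $m$. We ask whether this remains true for lifted samplers, which keep moving in one direction until a proposal is rejected. The answer depends on how the estimators are coupled. For exchangeable estimators we obtain a sharp bound which grows with the persistence of the direction, and we show that stratified estimators can make averaging arbitrarily profitable. For independent estimators, moving from $s$ to $m$ of them divides the asymptotic variance by at most $9m/s-8$, whatever the target, proposal, persistence and noise distribution. The best constant in place of $9$ is at least $3$. This bound is also new for reversible samplers, where it shows that a conjecture disproved by Sherlock, Thiery and Lee is true up to a universal factor. It further implies that, per estimator drawn, lifting and independent averaging together improve on the reversible one-estimator algorithm by at most a factor determined by the noise alone.
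\end{abstract}

\section{Introduction}

The pseudo-marginal algorithm \citep{B03,AR09} samples from a density $\pi$ using only non-negative unbiased estimates of it. Such estimates can always be averaged, and the user must decide how many to average at each iteration. Write $\V(\phi,P_m)$ for the asymptotic variance of the ergodic average of $\phi$ when $m$ are used. For reversible algorithms this quantity does not increase with $m$ \citep{AV16}, but neither can it fall much faster than $1/m$. Extending a result of \citet{BPSW17}, \citet{STL17} proved that for exchangeable estimators and $s\le m$,
\begin{equation}\label{eq.stl}
s\{\V(\phi,P_s)+\var_\pi(\phi)\}\le m\{\V(\phi,P_m)+\var_\pi(\phi)\}.
\end{equation}
When cost is proportional to $m$, a single estimator is therefore close to optimal, and no way of coupling the estimators can alter this. They also disproved the conjecture that the terms $\var_\pi(\phi)$ can be dropped when the estimators are independent. More recent variance bounds, such as those of \citet{S24}, also concern reversible kernels.

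A lifted sampler carries a direction or momentum, which is kept after an acceptance and reversed after a rejection \citep{H91,G98,DHN00,TCV11}. Its efficiency is governed by how rarely it rejects. Lowering the rejection rate from $0.1$ to $0.01$ is worth about ten per cent to a random walk, but can be worth a factor of ten to a lifted sampler. One might therefore expect these samplers to repay a large $m$. Existing theory does not decide the matter. \citet{MDO14} and \citet{AL21} order asymptotic variances in this setting when Dirichlet forms are ordered, and \citet{GM24} bound the possible loss from lifting. The argument behind \eqref{eq.stl}, however, orders Dirichlet forms only up to a factor $s/m$, and we shall see that for lifted samplers such an ordering is compatible with an unbounded gain.

In this article we show that the decisive property is independence, which plays no part in \eqref{eq.stl}. Theorem~\ref{thm.exch} extends \eqref{eq.stl} sharply to lifted samplers with exchangeable estimators; the possible gain is multiplied by the time over which the direction persists. Our main result, Theorem~\ref{thm.indep}, removes both this factor and the additive term when the estimators are independent, with no assumption on their moments beyond unbiasedness. Exactly solvable examples show that the first bound is attained, that the second has the right order, and that it fails under stratification. The proofs, which are in the Appendix, use the embedding idea of \citet{STL17}, but compare flows in place of Dirichlet forms. The new ingredient is an inequality for averages of independent non-negative variables, Lemma~\ref{lem.key}.

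Throughout, $a\wedge b$ and $a\vee b$ are the minimum and maximum of $a$ and $b$, and $a_+=a\vee0$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$ of the invariant distribution under discussion. All state spaces are standard Borel, and the test function $\phi\in L^2(\pi)$ depends only on the variable of interest, $x$.

\section{Main results}

\subsection{Asymptotic variance without reversibility}

Let $X_0,X_1,\dots$ be the $x$-coordinates of a stationary chain with kernel $P$, and put $c_k=\mathrm{cov}\{\phi(X_0),\phi(X_k)\}$. Without reversibility, $n^{-1}\var\{\sum_{k=1}^n\phi(X_k)\}$ need not converge. We use the discounted variance $\V_\lambda$, as in \citet{AL21}, and define
\[
\V_\lambda(\phi,P)=c_0+2\sum_{k\ge1}\lambda^kc_k\quad(0<\lambda<1),\qquad
\V(\phi,P)=\limsup_{\lambda\uparrow1}\V_\lambda(\phi,P).
\]
Since $\V_\lambda(\phi,P)=(1-\lambda)^2\sum_{n\ge1}\lambda^{n-1}\var\{\sum_{k=1}^n\phi(X_k)\}$, this equals the usual asymptotic variance whenever the latter exists in $[0,\infty]$. That is always so for reversible $P$.

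\subsection{Lifted pseudo-marginal kernels}\label{sec.kernels}

Augment $x$ with a variable $v$, and let $z=(x,v)$ have distribution $\mu(\md z)=\pi(\md x)\mu_x(\md v)$. Let $Q(z,\md z')$ be any proposal kernel, possibly deterministic. Following \citet{T98}, let $\nu$ be the sum of the measure $\mu(\md z)Q(z,\md z')$ and its transpose, and write
\[
\mu(\md z)Q(z,\md z')=a(z,z')\,\nu(\md z,\md z').
\]
The Metropolis--Hastings ratio is then $r(z,z')=a(z',z)/a(z,z')$.

At each $x$ we can draw estimators $\pi(x)W_1,\dots,\pi(x)W_m$. The vector of weights $\ulW=(W_1,\dots,W_m)$ has an exchangeable law $q_x$, with $W_i\ge0$ and $\E(W_i)=1$. For $j\le m$, put $\bar W_j=(W_1+\dots+W_j)/j$ and denote its law by $q_{x,j}$. From the state $(z,w)$, the pseudo-marginal kernel $R_j$ proposes $z'\sim Q(z,\cdot)$ and $w'\sim q_{x',j}$, and accepts with probability $1\wedge\{r(z,z')w'/w\}$. It is reversible with respect to $\mu(\md z)\,w\,q_{x,j}(\md w)$.

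Let $G$ be a kernel that leaves $(x,w)$ fixed and updates $v$ by a $\mu_x$-reversible kernel $G_x$. We call
\[
P_j=R_jG
\]
a lifted pseudo-marginal kernel. It is in general not reversible. Its \emph{persistence} $\beta$ is the smallest number in $[0,1]$ such that every $G_x$ has spectrum in $[-\beta,1]$. The following are examples.
\begin{enumerate}
\item If there is no variable $v$, then $P_j$ is the ordinary pseudo-marginal kernel and $\beta=0$.
\item Let $v$ be uniform on $\{-1,1\}$. Let $Q$ draw $x'$ from a kernel $Q_v(x,\cdot)$ and propose $(x',-v)$, and let $G$ change the sign of $v$ with probability $(1+\beta)/2$. For $\beta=1$ the direction is reversed exactly at rejections, as in the guided walk \citep{G98} and the lifted samplers of \citet{GM24}.
\item Let $v$ be standard Gaussian, and let $Q$ apply leapfrog steps for a tractable approximation of $\pi$ and then negate $v$. Let $G$ replace $v$ by $-\beta v+(1-\beta^2)^{1/2}\xi$, with $\xi$ standard Gaussian. This is a pseudo-marginal form of the algorithm of \citet{H91}.
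\end{enumerate}

\subsection{Lifted algorithms using averages}

With cost proportional to the number of estimators, $P_m$ is preferable to $P_s$ when it divides the asymptotic variance by more than $m/s$. We first bound the gain without restricting the dependence between the weights.

\begin{theorem}\label{thm.exch}
Suppose the weights are exchangeable and $\beta<1$. For $s\le m$,
\begin{equation}\label{eq.exch}
\V(\phi,P_s)\le \V(\phi,P_m)+\Big(\frac ms-1\Big)\Big\{\frac{1+\beta}{1-\beta}\,\V(\phi,P_m)+\var_\pi(\phi)\Big\}.
\end{equation}
\end{theorem}

For $\beta=0$ this is \eqref{eq.stl}. Lifted samplers are usually run with $\beta$ near or equal to one, and there the bound gives no protection. Independence restores it.

\begin{theorem}\label{thm.indep}
Suppose that $W_1,\dots,W_m$ are independent under each $q_x$. For every lifted pseudo-marginal kernel, including those with $\beta=1$, and for $s\le m$,
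\begin{equation}\label{eq.indep}
\V(\phi,P_s)\le \V(\phi,P_m)+9\Big(\frac ms-1\Big)\V(\phi,P_m).
\end{equation}
\end{theorem}

\begin{remark}
The theorem also holds when the weights are independent and identically distributed given a variable $\Theta$ drawn with them, such as a random importance distribution. To see this, adjoin $\Theta$ to $x$, multiply the target by the law of $\Theta$ and by $\E(W_1\mid\Theta)$, and divide the weights by $\E(W_1\mid\Theta)$.
\end{remark}

\begin{corollary}\label{cor.conj}
With independent weights, $s\V(\phi,P_s)\le9m\V(\phi,P_m)$ for all reversible and all lifted pseudo-marginal kernels. In particular, if $\V(\phi,P_1)=\infty$ then $\V(\phi,P_m)=\infty$ for every $m$.
\end{corollary}

The conjecture refuted by \citet{STL17} is thus wrong by at most a universal factor. Their Corollary~2 gives a multiplicative bound, with factor $2m/s-1$, when $P_m$ is reversible and positive. Neither assumption is needed here.

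We can also ask what lifting and averaging achieve together. Let $P^\circ$ be the kernel $P_1$ with $G_x(v,\cdot)=\mu_x$, so that the direction is redrawn at each iteration. Its $(x,w)$-process is a reversible chain that uses one estimator. We measure the spread of a single weight by
\[
\delta=\inf_x\,\inf_{y>0}\ \int\frac{|w-y|}{2w+|w-y|}\,q_{x,1}(\md w).
\]

\begin{corollary}\label{cor.lift}
With independent weights, for every $G$ and every $m$,
\[
\delta\,\{\V(\phi,P^\circ)+\var_\pi(\phi)\}\le(9m-8)\,\V(\phi,P_m).
\]
\end{corollary}

If $W_1$ has the same non-degenerate law at every $x$ then $\delta>0$, because the integral is positive and continuous in $y$, with limits at least $1/3$ at zero and at infinity. Also $\delta\ge\inf_xq_{x,1}(\{0\})$, which is useful in approximate Bayesian computation. With exact densities, lifting can reduce the time needed to explore $n$ states from order $n^2$ to order $n$ \citep{DHN00}. With independent noisy estimates, the gain in asymptotic variance per estimator is at most $9/\delta$, however the persistence and $m$ are tuned.

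\subsection{Tightness of the results}

\begin{proposition}\label{prop.tight}
There are lifted pseudo-marginal kernels and test functions with the following properties.
\begin{enumerate}
\item For any $s<m$ and $\beta<1$, with negatively dependent weights, equality holds in \eqref{eq.exch} and $0<\V(\phi,P_m)<\infty$. For $\beta=1$, $\V(\phi,P_m)=0<\V(\phi,P_s)$.
\item For any $m\ge2$, with independent weights, $\V(\phi,P_1)>2(m-1)\V(\phi,P_m)$. For $m=2$, $\V(\phi,P_1)=4\V(\phi,P_2)$. The ratio $\V(\phi,P_m)/\var_\pi(\phi)$ can be made arbitrarily large.
\item With stratified weights, $\V(\phi,P_m)\le Cm^{-3/2}\V(\phi,P_1)$ for all $m$. Here neither $C$ nor $P_1$ depends on $m$, and $0<\V(\phi,P_1)<\infty$.
\end{enumerate}
\end{proposition}

Part 2 shows that \eqref{eq.stl} itself fails for lifted samplers even when the weights are independent. It also shows that the $9$ in \eqref{eq.indep} cannot be replaced by any number below $3$. We have not determined the best constant.

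\section{Exactly solvable studies}\label{sec.examples}

\subsection{Preliminaries}

The examples in Proposition~\ref{prop.tight} are guided walks on a cycle. Let $\pi$ be uniform on $\mathbb Z_n$ with $n\ge3$, let $Q$ propose $(x+v,-v)$, and let $G$ be as in the second example of Section~\ref{sec.kernels}. Take $\phi(x)=\cos(2\pi x/n)$, for which $\var_\pi(\phi)=1/2$. If every proposal is accepted with the same probability $\alpha>0$, the asymptotic variance is
\begin{equation}\label{eq.cycle}
\frac12\Big\{\frac{1-\alpha}{\alpha}\csc^2(\pi/n)+\frac{1-\beta}{1+\beta}\cot^2(\pi/n)\Big\}.
\end{equation}
When $\beta=1$ it is proportional to the odds of rejection. The formulae in this section are verified in the Appendix.

\subsection{Negatively dependent weights}\label{sec.negdep}

Suppose first that one weight, chosen uniformly, equals $m$ and the rest are zero. Then $P_m$ has $\alpha=1$ and $P_s$ has $\alpha=s/m$. Substitution in \eqref{eq.cycle} gives equality in \eqref{eq.exch}.

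For a more familiar coupling, take $\beta=1$ and $W_i=2(\sigma_i-U_i)/m$. Here $\sigma$ is a uniformly random permutation of $1,\dots,m$, and the $U_i$ are independent uniform variables on $(0,1)$, independent of $\sigma$. This is a stratified sample from the uniform distribution on $(0,2)$, and
\begin{equation}\label{eq.strat}
\V(\phi,P_m)\le\tfrac12m^{-3/2}\csc^2(\pi/n)\le m^{-3/2}\{\V(\phi,P^\circ)+\var_\pi(\phi)\}.
\end{equation}
The computational inefficiency $m\V(\phi,P_m)$ therefore tends to zero as $m$ grows.

\subsection{Independent weights}\label{sec.indepex}

Now take $\beta=1$ on the cycle $\mathbb Z_{2n}$. At even sites the density is known exactly. At odd sites the weights are independent, equal to $m$ with probability $1/m$ and to zero otherwise. Let $\phi(2j)=\cos(2\pi j/n)$, and let $\phi$ vanish at odd sites. For $j\in\{1,m\}$,
\begin{equation}\label{eq.alternate}
\V(\phi,P_j)=\frac{1-\alpha_j}{4\alpha_j}\csc^2(\pi/n),\qquad
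\alpha_1=\frac1{2m-1},\qquad
\alpha_m=\E\Big(\frac N{2N-1}\Big),
\end{equation}
where $N$ is binomial with parameters $m$ and $1/m$. Table~\ref{tab} shows that averaging is at least twice as efficient as using a single estimator. The ratio does not depend on $n$, so it persists however slowly the chain mixes.

\begin{table}[h]
\centering
\caption{Relative computational efficiency in Section~\ref{sec.indepex}. The law of the weights depends on $m$.}\label{tab}
\medskip
\begin{tabular}{c|ccccc}
$m$&2&3&4&5&$\to\infty$\\\hline
$\alpha_m$&0.667&0.615&0.593&0.581&0.538\\
$\V(\phi,P_1)/\{m\V(\phi,P_m)\}$&2.00&2.13&2.18&2.22&2.33
\end{tabular}
\end{table}

\section{Independence versus negative dependence}

It may seem surprising that one theorem both repairs the reversible conjecture and covers lifted samplers. The following informal account explains why. The term $\var_\pi(\phi)$ in \eqref{eq.stl} is negligible unless the accept-reject kernel has spectrum near $-1$, which is rare for a reversible sampler. In a well-tuned lifted sampler, $R_m$ is nearly a deterministic involution, so much of its spectrum lies there. What matters is then how quickly averaging can remove rejections. Independent averaging typically removes the rejections caused by noise at rate $m^{-1/2}$, too slowly to pay for itself. Stratification can remove them at rate $m^{-3/2}$. Theorem~\ref{thm.indep} shows that rare hits, heavy tails and state-dependent noise do not change the first conclusion.

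For practice, the results identify when a large $m$ is worth considering if cost is proportional to $m$. Negative dependence alone gives little, by \eqref{eq.stl}. Lifting alone gives at most a constant factor, by Theorem~\ref{thm.indep}. The two together can give an unbounded improvement.

\appendix
\section*{Appendix}

We assume that $\pi(\phi)=0$ and $s<m$, and write $\rho=m/s$. Set
\[
\U_\lambda(\phi,P)=\frac{1+\lambda}2\sum_{k\ge0}\lambda^k(c_k+c_{k+1})
=\frac{1+\lambda}{4\lambda}\{(1+\lambda)\V_\lambda(\phi,P)-(1-\lambda)c_0\},
\]
so that $\V(\phi,P)=\limsup_{\lambda\uparrow1}\U_\lambda(\phi,P)$.

Let $R$ be a reversible kernel, and let $(Y,Y')$ be two consecutive states of its stationary chain. A \emph{flow} is an antisymmetric function $\theta(y,y')$ with $\|\theta\|^2\equiv\E\{\theta(Y,Y')^2\}<\infty$. Define
\[
D\theta(y)=\int R(y,\md y')\,\theta(y,y'),\qquad \cI(\theta)=\|\theta\|^2-\|D\theta\|^2.
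\]
The quadratic form $\cI$ is an expected conditional variance, so it is non-negative. Reversibility and antisymmetry give, for square-integrable $u$,
\begin{equation}\label{eq.parts}
\E[\{u(Y)-u(Y')\}\theta(Y,Y')]=2\ip u{D\theta}.
\end{equation}
Our first lemma is a form of Thomson's principle \citep{DS84} for a product of two reversible kernels. See \citet{HM20} for other variational formulae for non-reversible chains.

\begin{lemma}\label{lem.thomson}
Let $R$ and $G$ be reversible with respect to the same distribution, with $G\phi=\phi$. Put $K=(I+\lambda G)(I-\lambda G)^{-1}$. Then
\begin{equation}\label{eq.thomson}
\U_\lambda(\phi,RG)=\min_\theta\big\{\cI(\theta)+\ip{\phi-D\theta}{K(\phi-D\theta)}\big\},
\end{equation}
the minimum being over flows for $R$. There is a minimiser for which $g=\phi-D\theta$ satisfies $\ip g\phi\ge0$.
\end{lemma}

\begin{proof}
The operator $K$ is bounded, self-adjoint and positive. Let
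\[
u=\tfrac12(1+\lambda)(I-\lambda GR)^{-1}\phi,\qquad \theta_*(y,y')=u(y)-u(y'),\qquad p=(I+R)u.
\]
Then $D\theta_*=(I-R)u$. Put $g=\phi-D\theta_*$. We have $(I+\lambda G)\phi=2(I-\lambda GR)u$ and
\[
2(I-\lambda GR)=(I+\lambda G)(I-R)+(I-\lambda G)(I+R).
\]
Hence $(I+\lambda G)g=(I-\lambda G)p$, that is, $Kg=p$.

By \eqref{eq.parts}, the bilinear form associated with $\cI$ satisfies, for every flow $\theta$,
\[
\cI(\theta_*,\theta)=2\ip u{D\theta}-\ip{(I-R)u}{D\theta}=\ip p{D\theta}=\ip{Kg}{D\theta}.
\]
So the convex functional in \eqref{eq.thomson} has zero derivative at $\theta_*$. Its minimum is therefore $\ip p{D\theta_*}+\ip pg=\ip p\phi$. Now $c_k=\ip{(GR)^k\phi}\phi$, and $\ip{R\psi}\phi=\ip{GR\psi}\phi$ for all $\psi$. Expanding $u$ as a power series gives $\ip p\phi=\U_\lambda(\phi,RG)$. Finally,
\[
\ip g\phi=\ip p{K^{-1}\phi}=\frac{1-\lambda}{1+\lambda}\,\U_\lambda(\phi,RG)\ge0.\qedhere
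\]
\end{proof}

\begin{proof} (of Theorem~\ref{thm.exch})
We first embed $P_s$ in a larger space. On states $(z,\ulw)$, let $\bar R_s$ propose $z'\sim Q(z,\cdot)$ and $\ulw'\sim q_{x'}$, and accept with probability $1\wedge\{r(z,z')\bar w'_s/\bar w_s\}$. Both $\bar R_s$ and $G$ are reversible with respect to
\[
\bar\mu(\md z,\md\ulw)=\mu(\md z)\,\bar w_s\,q_x(\md\ulw).
\]
Under $\bar R_sG$, the process $(z,\bar w_s)$ is a stationary chain with kernel $P_s$. Exchangeability gives
\begin{equation}\label{eq.exchange}
\E(\bar W_s\mid\bar W_m)=\bar W_m,
\end{equation}
so under $\bar\mu$ the pair $(z,\bar w_m)$ has the invariant distribution of $R_m$. We may thus regard any function of $(z,\bar w_m)$ as an element of $L^2(\bar\mu)$. This identification preserves norms and commutes with $G$.

Given $(z,z')$, let $\ulW\sim q_x$ and $\ulW'\sim q_{x'}$ be independent. Write $\E$ for expectation over both and $\E'$ for expectation over $\ulW'$ alone. Put
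\begin{align*}
A&=a(z,z')\bar W_m,& B&=a(z',z)\bar W'_m,& H&=A\vee B,\\
A_s&=a(z,z')\bar W_s,& B_s&=a(z',z)\bar W'_s,& H_s&=A_s\vee B_s.
\end{align*}
Let $\theta$ be a flow for $R_m$, evaluated at $(z,\bar W_m)$ and $(z',\bar W'_m)$. Set $k=\theta/H$, with $k=0$ if $H=0$. Then $k$ depends on the weights only through $\bar W_m$ and $\bar W_m'$. Define an antisymmetric function on pairs of enlarged states by
\[
\bar\theta=H_s\,k .
\]
Both $\theta$ and $\bar\theta$ vanish when a proposal is rejected. Since $(1\wedge B/A)H=B$ and $(1\wedge B_s/A_s)H_s=B_s$, equation \eqref{eq.exchange} gives
\begin{align}
\|\theta\|^2&=\int\E(ABHk^2)\,\md\nu=\int\E(A_sB_sHk^2)\,\md\nu,\label{eq.norm}\\
\|\bar\theta\|^2&=\int\E(A_sB_sH_sk^2)\,\md\nu.\label{eq.normbar}
\end{align}
The weights are non-negative, so $H_s\le\rho H$ and $\|\bar\theta\|^2\le\rho\|\theta\|^2$. Thus $\bar\theta$ is a flow for $\bar R_s$. The same identities show that
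\begin{equation}\label{eq.div}
D\bar\theta=\int Q(z,\md z')\,\E'(B_sk)=\int Q(z,\md z')\,\E'(Bk)=D\theta.
\end{equation}
Now let $\theta$ be the minimiser in Lemma~\ref{lem.thomson} for $R_m$, and use $\bar\theta$ as a trial flow for $\bar R_s$. By \eqref{eq.div},
\begin{equation}\label{eq.transfer}
\U_\lambda(\phi,P_s)\le\U_\lambda(\phi,P_m)+\|\bar\theta\|^2-\|\theta\|^2.
\end{equation}
So far $\beta\in[0,1]$ has been arbitrary.

Suppose $\beta<1$ and put $\gamma=(1+\beta)/(1-\beta)\ge1$. The spectrum of $K$ is bounded below by $1/\gamma$. With $g=\phi-D\theta$, and using $\ip g\phi\ge0$,
\[
\|\theta\|^2=\cI(\theta)+\|\phi-g\|^2\le\cI(\theta)+\gamma\ip g{Kg}+\|\phi\|^2\le\gamma\,\U_\lambda(\phi,P_m)+\|\phi\|^2.
\]
Substitute this and $\|\bar\theta\|^2-\|\theta\|^2\le(\rho-1)\|\theta\|^2$ in \eqref{eq.transfer}, and let $\lambda\uparrow1$.
\end{proof}

When $\beta$ is close to one, $\|\theta\|^2$ can be far larger than $\cI(\theta)$. The next lemma allows us to bound $\|\bar\theta\|^2-\|\theta\|^2$ by a multiple of $\cI(\theta)$ itself. It is the only place where independence is used. Write
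\[
d(y,t)=t+\tfrac12|t-y|.
\]

\begin{lemma}\label{lem.key}
Take $m$ independent, identically distributed, non-negative, integrable random variables. Let $B$ be their average, $B_s$ the average of the first $s$, and $\tilde B$ the average of the other $m-s$. Let $y>0$ and let $\zeta:[0,\infty)\to[0,1]$ be non-decreasing. Then
\[
\{\E(Bk)\}^2+\tfrac29\,\E\{B_s\zeta(B_s)(B-\tilde B)k^2\}\le\E\{B\,d(y,B)\,k^2\}
\]
for every function $k=k(B)$ for which the right-hand side is finite.
\end{lemma}

\begin{proof}
By scaling we may take $y=1$. Write $d(t)=d(1,t)$ and $c=2/9$. Define $\omega(B)$ by $\omega(0)=0$ and
\[
B^2\omega(B)=\E\{B_s\zeta(B_s)(B-\tilde B)\mid B\}.
\]
Since $\tilde B\ge0$ and $\E(B_s\mid B)=B$, we have $\omega\le1$. Since $B-\tilde B=(B_s-B)/(\rho-1)$, the right-hand side is a positive multiple of the conditional covariance of $B_s$ with a non-decreasing function of $B_s$. Hence $\omega\ge0$. Put $M=d(B)-cB\omega(B)$, which is positive. The claim is that $\{\E(Bk)\}^2\le\E(BMk^2)$. By the Cauchy--Schwarz inequality it is enough to prove
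\begin{equation}\label{eq.schur}
\E(B/M)\le1.
\end{equation}

Let $\tau=\log(7/2)$, $\ell(t)=e^{-\tau t}$ and $h(t)=t(t-1)_++(1-t)_+$. We first show that
\begin{equation}\label{eq.tilt}
\E\{B^2\omega(B)\ell(B)\}\le\E\{h(B)\ell(B)\}.
\end{equation}
Let $\E_*$ denote expectation under the law with density proportional to $\ell(B)$. This density factorises, so the $m$ variables remain independent and identically distributed. They now have moments of all orders; call their mean $\eta$. Using the independence of $\tilde B$ and $B_s$ in the second step,
\begin{align*}
\E_*\{B^2\omega(B)\}&=\E_*\{B_s\zeta(B_s)(B-\tilde B)\}\\
&=\E_*\{B_s\zeta(B_s)(B-1)\}+(1-\eta)\,\E_*\{B_s\zeta(B_s)\}\\
&\le\E_*\{B_s(B-1)_+\}+\eta(1-\eta)_+\\
&\le\E_*\{B(B-1)_+\}+\E_*\{(1-B)_+\}.
\end{align*}
The last step uses exchangeability, the bound $\eta(1-\eta)_+\le(1-\eta)_+$, and Jensen's inequality. This proves \eqref{eq.tilt}.

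Next we show that, for all $t\ge0$ and $\omega\in[0,1]$,
\begin{equation}\label{eq.pointwise}
\Phi(t,\omega)\equiv\frac t{d(t)-ct\omega}+\{h(t)-t^2\omega\}\ell(t)\le1.
\end{equation}
Setting $t=B$ and $\omega=\omega(B)$, taking expectations and applying \eqref{eq.tilt} then gives \eqref{eq.schur}. As $\Phi$ is convex in $\omega$, only $\omega=0$ and $\omega=1$ need to be checked. Note that $1.25<\tau<1.26$.

(i) For $t\le1$,
\[
\Phi(t,0)-1=(1-t)\Big\{\ell(t)-\frac1{1+t}\Big\}\le0,
\]
because $e^{\tau t}\ge1+t$.

(ii) For $t\le1$,
\[
\Phi(t,1)-\Phi(t,0)=t^2\Big\{\frac8{(9+5t)(1+t)}-\ell(t)\Big\}.
\]
The fraction is log-convex and equals $8/9$ at $t=0$ and $2/7$ at $t=1$. The function $\ell$ is log-linear and equals $1$ and $2/7$ at these points. So the difference is at most zero.

(iii) For $t\ge1$,
\[
\Phi(t,0)-1=(t-1)\Big\{t\ell(t)-\frac1{3t-1}\Big\}.
\]
This is at most zero since, using $\sup_{u\ge0}u^2e^{-\tau u}=4e^{-2}\tau^{-2}$,
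\[
t(3t-1)\ell(t)\le3(t-\tfrac16)^2e^{-\tau t}\le12\,\tau^{-2}e^{-2-\tau/6}<0.85.
\]

(iv) For $t\ge1$,
\[
\Phi(t,1)-1=t\Big\{\frac{9-5t}{t(23t-9)}-\ell(t)\Big\}.
\]
This is negative for $t\ge9/5$. The two terms in braces agree at $t=1$. On $[1,9/5)$ the logarithmic derivative of the first is less than $-5/(9-5t)-1/t\le-5/4-5/9<-\tau$, so it stays below the second.

This proves \eqref{eq.pointwise}.
\end{proof}

\begin{proof} (of Theorem~\ref{thm.indep})
We keep the notation of the proof of Theorem~\ref{thm.exch}, and let $\theta$ be any flow for $R_m$. The measure $\nu$ and the function $k^2$ are unchanged when $(z,\ulW)$ and $(z',\ulW')$ are interchanged. Since $d(A,B)+d(B,A)=2H$, equation \eqref{eq.norm} gives
\begin{equation}\label{eq.one}
\|\theta\|^2=\int\E\big[A_s\,\E'\{B\,d(A,B)\,k^2\}\big]\,\md\nu.
\end{equation}
Jensen's inequality applied to \eqref{eq.div}, followed by \eqref{eq.exchange}, gives
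\begin{equation}\label{eq.two}
\|D\theta\|^2\le\int\E\big[A\{\E'(Bk)\}^2\big]\,\md\nu=\int\E\big[A_s\{\E'(Bk)\}^2\big]\,\md\nu.
\end{equation}
Let $\zeta$ equal $0$, $1/2$ or $1$ according as $B_s<A_s$, $B_s=A_s$ or $B_s>A_s$. Then $H_s=\zeta B_s+(1-\zeta)A_s$ and $H\ge\zeta B+(1-\zeta)A$, so
\[
H_s-H\le\zeta(B_s-B)+(1-\zeta)(A_s-A).
\]
The interchange maps $\zeta$ to $1-\zeta$, so the two terms contribute equally to the difference of \eqref{eq.normbar} and \eqref{eq.norm}. Both contributions are finite, as $|B_s-B|\le\rho H$. With $\tilde B$ defined by $B_s-B=(\rho-1)(B-\tilde B)$,
\begin{equation}\label{eq.three}
\|\bar\theta\|^2-\|\theta\|^2\le2(\rho-1)\int\E\big[A_s\,\E'\{B_s\zeta(B-\tilde B)k^2\}\big]\,\md\nu.
\end{equation}

Fix $(z,z',\ulW)$ with $A_s>0$ and $a(z',z)>0$; elsewhere all three integrands vanish. Then $\zeta$ is a non-decreasing function of $B_s$, and $k$ is a function of $B$. Apply Lemma~\ref{lem.key} to the variables $a(z',z)W_i'$ with $y=A$, multiply by $A_s$, and integrate. By \eqref{eq.one}--\eqref{eq.three},
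\[
\|D\theta\|^2+\frac{\|\bar\theta\|^2-\|\theta\|^2}{9(\rho-1)}\le\|\theta\|^2,
\]
that is, $\|\bar\theta\|^2-\|\theta\|^2\le9(\rho-1)\cI(\theta)$. For the minimiser in Lemma~\ref{lem.thomson} we have $\cI(\theta)\le\U_\lambda(\phi,P_m)$. Hence \eqref{eq.transfer} yields
\[
\U_\lambda(\phi,P_s)\le(9\rho-8)\,\U_\lambda(\phi,P_m),
\]
and letting $\lambda\uparrow1$ proves the theorem. Corollary~\ref{cor.conj} is immediate.
\end{proof}

\begin{proof} (of Corollary~\ref{cor.lift})
By Theorem~\ref{thm.indep} it suffices to treat $m=1$, and we may assume $\delta>0$. Let $\theta$ be a flow for $R_1$. The definition of $\delta$ gives $\E'\{B/d(A,B)\}\le1-\delta$ whenever $A>0$. By the Cauchy--Schwarz inequality,
\[
\{\E'(Bk)\}^2\le(1-\delta)\,\E'\{B\,d(A,B)\,k^2\}.
\]
Relations \eqref{eq.one} and \eqref{eq.two} hold with $s=m=1$, so $\cI(\theta)\ge\delta\|\theta\|^2$.

Let $\psi=\psi(x,w)$ be square-integrable, so that $G\psi=\psi$, and put $g=\phi-D\theta$. Completing squares and using \eqref{eq.parts},
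\[
\|\theta\|^2\ge4\ip\psi{D\theta}-2\ip\psi{(I-R_1)\psi},\qquad
\ip g{Kg}\ge4\delta\ip\psi g-4\delta^2\,\frac{1-\lambda}{1+\lambda}\,\|\psi\|^2.
\]
Inserting these bounds in \eqref{eq.thomson} and letting $\lambda\uparrow1$ gives
\[
\V(\phi,P_1)\ge\delta\{4\ip\psi\phi-2\ip\psi{(I-R_1)\psi}\}.
\]
On functions of $(x,w)$, $\ip\psi{(I-R_1)\psi}$ is the Dirichlet form of the reversible $(x,w)$-process of $P^\circ$. The standard variational formula for reversible chains, a consequence of the spectral theorem, states that
\begin{equation}\label{eq.revvar}
\V(\phi,P^\circ)+\var_\pi(\phi)=\sup_{\psi=\psi(x,w)}\{4\ip\psi\phi-2\ip\psi{(I-R_1)\psi}\}
\end{equation}
in $[0,\infty]$. Taking the supremum over $\psi$ completes the proof.
\end{proof}

\begin{proof} (of Proposition~\ref{prop.tight} and the formulae in Section~\ref{sec.examples})
Put $\vartheta=2\pi/n$, $e_1=\phi=\cos\vartheta x$ and $e_2=v\sin\vartheta x$. These functions are orthogonal, each with squared norm $1/2$. Their span is invariant under $G$ and under $Jf(x,v)=f(x+v,-v)$, with matrices
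\[
J=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\-\sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad
G=\begin{pmatrix}1&0\\0&-\beta\end{pmatrix}.
\]
With $R=(1-\alpha)I+\alpha J$, the matrix $I-GR$ has determinant $\alpha(1+\beta)(1-\cos\vartheta)>0$. Its lower right entry is $1+\beta-\alpha\beta(1+\cos\vartheta)$. The asymptotic variance is therefore
\[
\{(I-GR)^{-1}\}_{11}-\frac12=\frac{1+\beta-\alpha\beta(1+\cos\vartheta)}{\alpha(1+\beta)(1-\cos\vartheta)}-\frac12,
\]
which simplifies to \eqref{eq.cycle}.

For part 1, take the first example of Section~\ref{sec.negdep}. Under $P_s$ the current weight is always $\rho$. The proposed weight is $\rho$ with probability $1/\rho$ and zero otherwise, so $\alpha=1/\rho$. Under $P_m$ we have $\alpha=1$. By \eqref{eq.cycle},
\[
\V(\phi,P_m)=\frac{1-\beta}{2(1+\beta)}\cot^2(\pi/n),\qquad
\V(\phi,P_s)-\V(\phi,P_m)=\frac{\rho-1}2\{\cot^2(\pi/n)+1\},
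\]
and both claims follow.

For part 2, consider the chain of Section~\ref{sec.indepex} at its visits to even sites. From $(x,v)$ with $x$ even, the proposed weight $w$ is a non-negative integer, and the chain enters $x+v$ exactly when $w\ge1$. At each subsequent step it leaves in its current direction with probability $1/w$, and otherwise turns round. It therefore reaches $(x+2v,v)$ with probability
\[
\sum_{i\ge0}\frac1w\Big(1-\frac1w\Big)^{2i}=\frac w{2w-1}.
\]
In every other case the next even state is $(x,-v)$. The observed chain is thus the guided walk on $\mathbb Z_n$ with $\beta=1$ and acceptance probability $\E\{\bar W_j/(2\bar W_j-1)\}=\alpha_j$.

Take a solution $u$ of the Poisson equation for $\phi$ and the observed chain. Extend it to odd sites as its expected value at the next even site. Since $\phi$ vanishes at odd sites, $(I-P_j)u=\phi$. Both chains are finite and irreducible, so each has asymptotic variance $2\ip\phi u-\|\phi\|^2$, computed under its own invariant distribution. The even sites have mass $1/2$, and so \eqref{eq.alternate} follows from \eqref{eq.cycle}. Consequently
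\[
\frac{\V(\phi,P_1)}{\V(\phi,P_m)}=2(m-1)\,\frac{\alpha_m}{1-\alpha_m}.
\]
Here $\alpha_2=2/3$. In general $\alpha_m\ge\frac12+\frac12\{\mathrm{pr}(N=1)-\mathrm{pr}(N=0)\}>\frac12$. Finally, $\var_\pi(\phi)=1/4$ for all $n$, while $\V(\phi,P_m)\to\infty$ as $n\to\infty$.

For part 3, the stratified average has variance $\varsigma^2=1/(3m^3)$. Let $f=e_1+\cot(\pi/n)\,e_2$, so that $Jf=-f$ and $\|f\|^2=\frac12\csc^2(\pi/n)$. Define a flow for $R_m$ by $\theta=f(x,v)(w\vee w')$ when $z'=(x+v,-v)$, and $\theta=0$ otherwise. Then $D\theta=f$. If $W$ and $W'$ are independent copies of $\bar W_m$, the Cauchy--Schwarz inequality gives
\begin{align*}
\cI(\theta)/\|f\|^2&=\E\{WW'(W\vee W')\}-1=\varsigma^2+\tfrac12\E(WW'|W-W'|)\\
&\le\varsigma^2+2^{-1/2}\varsigma(1+\varsigma^2)\le m^{-3/2}.
\end{align*}
The function $\phi-f$ is a multiple of $e_2$, and $Ke_2=e_2(1-\lambda)/(1+\lambda)$. The second term in \eqref{eq.thomson} thus vanishes as $\lambda\uparrow1$, which proves the first inequality in \eqref{eq.strat}.

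For the second, note that $\ip\phi{(I-R_1)\phi}\le\ip\phi{(I-J)\phi}=\sin^2(\pi/n)$. Taking $\psi=\frac12\csc^2(\pi/n)\,\phi$ in \eqref{eq.revvar} gives $\V(\phi,P^\circ)+\var_\pi(\phi)\ge\frac12\csc^2(\pi/n)$. A single weight is uniform on $(0,2)$ for every $m$, so $\delta>0$ does not depend on $m$. Corollary~\ref{cor.lift} with one estimator, combined with \eqref{eq.strat}, now gives part 3 with $C=1/\delta$.
\end{proof}

\end{document}
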